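# Learning with side information: linear systems with labelled intermediate outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system at rest receives $n$ independent Gaussian inputs, and a learner must predict the sign of its final output. Without side information, reaching error $\varepsilon$ with fixed confidence takes of order $n/\varepsilon$ training runs. This paper shows that the order is exactly $(\ln n)/\varepsilon$ when the signs of the intermediate outputs are also recorded during training. If only the last $k$ outputs are labelled, the order is $(n/k+\ln n)/\varepsilon$, and no other choice of $k$ outputs does better. The upper bound is attained in polynomial time. The logarithm is necessary for every algorithm, but it disappears when the side information map is replaced by its measure preserving, cyclic version.

*Keywords:* Probably Approximately Correct learning; Side information; Linear systems; Minimax bounds; Dependent data

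## 1. Introduction

A training example in Probably Approximately Correct (PAC) learning normally carries one label, of the same kind as the label to be predicted. Kuusela and Ocone [12] introduced a model in which the oracle also labels the image of each example under a known *side information map*. They motivate it by linear systems, where only the final output must be classified but a training run displays the earlier outputs too.

Their theorems do not cover this example. They treat one map that is measure preserving, or nearly so, and improve the exponent of the learning rate by a constant factor. A linear system with horizon $n$ supplies $n-1$ maps, the powers of a delay. These maps are singular, and their labels can be strongly dependent. It is therefore natural to ask how many training runs the intermediate outputs actually save.

We answer this question for white Gaussian inputs, up to absolute constants: the dimension $n$ in the sample complexity is replaced by $\ln n$. Section 2 sets up the problem. Section 3 gives an upper bound for an arbitrary set of labelled times, in terms of a harmonic sum. Section 4 gives a lower bound that matches it when the labelled times are the last $k$. The logarithmic term of this lower bound is the main difficulty. Each run has $n$ labels for $n$ unknowns, and the logarithm comes from the way errors in some coefficients mask others. Section 5 shows that the logarithm is absent for cyclic shifts, and that no gain is possible without an assumption on the inputs.

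The order $n/\varepsilon$ without side information is due to Long [15,16]. Dimension bounds for classifying the final output of a linear system appear in [3,13], and consistent identification from binary outputs is studied in [14,21]. The closest quantitative results come from one-bit compressed sensing. For independent measurement vectors, Matsumoto and Mazumdar [17] and Chen and Yuan [2] attain the optimal dependence $1/\varepsilon$ efficiently, up to logarithms. For random convolutions, Dirksen, Jung and Rauhut [5] obtain $\varepsilon^{-4}$, and Dirksen and Mendelson [6] obtain $\varepsilon^{-2}$ with random thresholds, again up to logarithms. Those guarantees are uniform over sparse signals, whereas ours are PAC guarantees from independent runs. Our update is a blockwise version of the perceptron-type step of [9,17]. Harmonic sums like ours occur in Toeplitz covariance estimation [7], and intermediate labels are studied in a different, autoregressive model in [10]. We know of no earlier sharp bound for the present problem.

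## 2. Preliminary definitions

Let $n\ge2$ and let $P$ be the standard Gaussian measure on $\mathbb R^n$. A time-invariant linear system starts at rest and receives the inputs $x=(x_1,\dots,x_n)$. Write $w_j$ for its impulse response at lag $n-j$. The side information map is the delay

$$s(x_1,\dots,x_n)=(0,x_1,\dots,x_{n-1}),$$

and the output at time $n-t$ is

$$\langle w,s^tx\rangle=\sum_{j>t}w_jx_{j-t}.$$

The target concept is $T_w=\{x:\langle w,x\rangle>0\}$, with $w\ne0$ unknown. A hypothesis $h$ has error $d_P(T_w,h)=P(T_w\Delta h)$. For two such halfspaces $d_P$ is their angle divided by $\pi$, so $d_P(T_w,T_a)\le\|w-a\|/2$ for unit vectors.

A *schedule* is a set $\mathscr S\subset\{0,\dots,n-1\}$ containing $0$. A *run* consists of an input $x\sim P$ and the labels $\operatorname{sgn}\langle w,s^tx\rangle$, $t\in\mathscr S$. Here $\operatorname{sgn}y=1$ if $y>0$ and $-1$ otherwise. From $m$ independent runs an algorithm, possibly randomized, produces a set $h_m$, which need not be a halfspace. Its learning rate and the minimax error are

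$$\operatorname{lr}(m,\varepsilon)=\sup_w\Pr\{d_P(T_w,h_m)>\varepsilon\},\qquad R(m)=\inf_{h_m}\sup_wE\,d_P(T_w,h_m).$$

The coefficient $w_j$ enters $K(j)=|\{t\in\mathscr S:t<j\}|$ labels of a run. Define

$$D=D(\mathscr S)=\sum_{j=1}^n\frac1{K(j)}.$$

Without side information, $D=n$. For the *window* $\mathscr S=\{0,\dots,k-1\}$,

$$D=\sum_{j=1}^k\frac1j+\frac{n-k}k\le\frac nk+\ln k.\tag{2.1}$$

*Note:* The letters $c,C$ denote positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\bar u=u/\|u\|$, with $\bar0=0$, and $u_{>t}$ for $u$ with its first $t$ coordinates set to zero.

## 3. Upper bounds of type $CD/m$

In this section we show that $D$ can take the place of the dimension for any schedule. No condition on the overlap between error sets and their preimages is needed.

**Theorem 3.1.** *For every schedule and all $\varepsilon,\delta\in(0,1/2]$ there is an algorithm that uses*

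$$m\le\frac{CD}\varepsilon\ln\frac1\delta$$

*runs, satisfies $\operatorname{lr}(m,\varepsilon)\le\delta$, and has expected error at most $6\varepsilon$ for every target. It takes a number of arithmetic operations polynomial in $n$ and $m$. In particular, $R(m)\le CD/m$.*

We first prove two lemmas. The first controls the dependence within a run, and the second describes one round of the algorithm. Throughout this section $\|w\|=1$.

**Lemma 3.2.** *Let $\Pi$ be an orthogonal projection of rank at most $4$. Let $F$ be bounded and measurable, with $F(x)=F(\lambda\Pi x)$ for all $\lambda>0$. Then, for every matrix $A$,*

$$|E[F(x)\langle x,Ax\rangle]|\le(|\operatorname{tr}A|+8\|A\|)\,E|F|.$$

**Proof.** We have

$$E[\langle x,Ax\rangle\mid\Pi x]=\langle\Pi x,A\Pi x\rangle+\operatorname{tr}A-\operatorname{tr}(A\Pi).$$

The absolute value is at most $|\operatorname{tr}A|+\|A\|(4+\|\Pi x\|^2)$. The length of $\Pi x$ is independent of its direction, hence of $F$, and $E\|\Pi x\|^2\le4$. □

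**Lemma 3.3.** *Suppose a unit vector $a$ and a number $r>0$ with $\|a-w\|\le r$ are given. From $2M$ new runs one can compute a unit vector $a^+$ with*

$$E\|a^+-w\|^2\le1500\,rD/M.$$

**Proof.** *Step 1: Disagreements.* Put $\lambda_t=\min\{1,\|a_{>t}\|+r\}$, so that $\lambda_t\ge\|w_{>t}\|$ and $\lambda_0=1$. For $t\in\mathscr S$, a run determines

$$F_t(x)=\lambda_t\big(\operatorname{sgn}\langle w,s^tx\rangle-\operatorname{sgn}\langle a,s^tx\rangle\big).$$

By rotational invariance,

$$\sqrt{\pi/2}\;E[F_t\,s^tx]=\lambda_t\big(\overline{w_{>t}}-\overline{a_{>t}}\big).\tag{3.1}$$

Moreover,

$$EF_t^2\le8r.\tag{3.2}$$

Indeed, if $\|a_{>t}\|\le r$, then $F_t^2\le4\lambda_t\le8r$. Otherwise $\lambda_t\le2\|a_{>t}\|$, and the angle between $a_{>t}$ and $w_{>t}$ is at most $\arcsin(r/\|a_{>t}\|)$. The signs then differ with probability at most $r/(2\|a_{>t}\|)$, which gives $EF_t^2\le4r$.

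*Step 2: Blocks.* For $0\le b\le\lfloor\log_2|\mathscr S|\rfloor$ let

$$B_b=\{j:2^b\le K(j)<2^{b+1}\}.$$

Let $\Pi_b$ be the projection onto these coordinates, and let $I_b$ consist of the $2^b$ smallest elements of $\mathscr S$. Then $t<j$ for all $t\in I_b$, $j\in B_b$, and $\sum_b2^{-b}|B_b|\le2D$. Since $K$ takes each of the values $1,\dots,|\mathscr S|$, there are at most $2D$ blocks.

Set

$$Z_b(x)=2^{-b}\sum_{t\in I_b}F_t(x)\,\Pi_bs^tx.$$

For $t,t'\in I_b$, the matrix $(s^t)^{\mathsf T}\Pi_bs^{t'}$ has norm at most one. Its trace is $|B_b|$ if $t=t'$ and zero otherwise. Lemma 3.2 applies to $F_tF_{t'}$, and $E|F_tF_{t'}|\le8r$ by (3.2). Therefore

$$\sum_bE\|Z_b\|^2\le\sum_b8r\,(2^{-b}|B_b|+8)\le144\,rD.\tag{3.3}$$

*Step 3: The direction of each block.* From the first $M$ runs, with inputs $x^{(i)}$, compute

$$z_b=2^{-b}\sum_{t\in I_b}\lambda_t\Pi_b\overline{a_{>t}}+\frac{\sqrt{\pi/2}}M\sum_{i=1}^MZ_b(x^{(i)}).$$

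By (3.1), $Ez_b=\gamma_b\Pi_bw$ with $\gamma_b\ge1$. Here $\gamma_b$ is the average of $\lambda_t/\|w_{>t}\|$ over $I_b$, or $1$ if $\Pi_bw=0$. Let $V$ be the span of the $z_b$. It contains $\sum_bz_b/\gamma_b$, so (3.3) gives

$$E\operatorname{dist}(w,V)^2\le\sum_bE\|z_b-Ez_b\|^2\le72\pi\,rD/M.$$

*Step 4: The scale of each block.* From the final labels of the other $M$ runs compute

$$a'=\Pi_V\Big(a+\frac{\sqrt{\pi/2}}M\sum_{i=M+1}^{2M}F_0(x^{(i)})\,x^{(i)}\Big),$$

where $\Pi_V$ projects onto $V$. Given $V$, the mean of $a'$ is $\Pi_Vw$. Since $\dim V\le2D$ and $D\ge1$, Lemma 3.2 bounds its total variance by

$$\frac\pi{2M}\,8r(2D+8)\le40\pi\,rD/M.$$

Hence $E\|a'-w\|^2\le112\pi\,rD/M$. Let $a^+=\overline{a'}$, or any unit vector if $a'=0$. Then $\|a^+-w\|\le2\|a'-w\|$, and the lemma follows. □

**Proof (of Theorem 3.1).** Given $a$ and $r\le2$ as above, take $M=\lceil CD/r\rceil$ so that $\Pr\{\|a^+-w\|>r/6\}\le1/8$. We amplify by the median method of [18]. Produce $\nu$ independent candidates $a^+$. Replace $a$ by a candidate that is within $r/3$ of more than half of the candidates and within $2r$ of $a$. If there is none, keep $a$.

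By Hoeffding's inequality, with probability at least $1-e^{-\nu/4}$ more than half of the candidates are within $r/6$ of $w$. In that event a replacement exists, and every eligible one is within $r/2$ of $w$.

Start from any unit vector and perform rounds $j=0,\dots,L-1$ with

$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad r_j=2^{1-j},\qquad\nu_j=\lceil4\ln(4^{L-j}/\delta)\rceil.$$

The number of runs is at most $CD\sum_j2^j\nu_j\le CD\varepsilon^{-1}\ln(1/\delta)$. If no round fails, the final distance from $w$ is at most $r_L\le2\varepsilon$. The first failure occurs in round $j$ with probability at most $\delta4^{j-L}$, and then the final distance is at most $r_j+2\sum_{i\ge j}r_i\le5r_j$. Summing over $j$ gives failure probability at most $\delta$ and expected distance at most $6r_L$. The error of the resulting halfspace is at most half of this distance. □

## 4. Lower bounds of the form $c(n/k+\ln n)/m$

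In this section we show that Theorem 3.1 is sharp for windows, and that windows are optimal among schedules of a given size.

**Theorem 4.1.** *For every schedule with $k$ elements, every $m\ge1$ and every algorithm,*

$$\operatorname{lr}(m,\varepsilon)\ge\frac14\qquad\text{when}\qquad\varepsilon\le c\min\Big\{1,\frac{n/k+\ln n}m\Big\}.$$

Together with Theorem 3.1 and (2.1), this gives the main result.

**Corollary 4.2.** *If the last $k$ outputs are labelled, then for all $n\ge2$, $1\le k\le n$ and $m\ge1$,*

$$c\min\Big\{1,\frac{n/k+\ln n}m\Big\}\le R(m)\le C\min\Big\{1,\frac{n/k+\ln n}m\Big\}.$$

*For fixed $\delta<1/4$ and all $\varepsilon\le c$, the PAC sample complexity has order $(n/k+\ln n)/\varepsilon$.*

Thus labelling the last $\lceil n/\ln n\rceil$ outputs is already as good, up to a constant, as labelling all of them.

### 4.1. Preliminaries

We use random targets $w=e_n+v$ with $v\perp e_n$. For these the output at time $n-t$ is $x_{n-t}+\langle v,s^tx\rangle$, so the most recent input acts as a known random threshold.

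A hypothesis $h$ yields an estimate $\hat v$ such that

$$\|v\|\le1\ \text{ and }\ d_P(T_w,h)\le\varepsilon\quad\Longrightarrow\quad\|\hat v-v\|\le20\varepsilon.\tag{4.1}$$

To see this, fix a dense sequence in the unit ball of $e_n^\perp$. Take its first element $\hat v$ with $d_P(T_{e_n+\hat v},h)\le2\varepsilon$, or $0$ if there is none. Under the hypothesis of (4.1), the angle $\alpha$ between $e_n+v$ and $e_n+\hat v$ is at most $3\pi\varepsilon$. The triangle formed by these points and the origin has area at least $\|\hat v-v\|/2$ and at most $\sin\alpha$. This proves (4.1).

The likelihood of noiseless signs is discontinuous, so the usual van Trees inequality [8] does not apply. We use a weighted version, in the spirit of [1], with a vector field tangent to every discontinuity.

**Lemma 4.3.** *Let $g$ be a standard Gaussian vector, and let $y_\rho(g)=\theta_\rho+\langle a_\rho,g\rangle$ be finitely many affine functions. Let $z$ be a smooth vector field, bounded together with each of its derivatives. Suppose that $z_j\equiv1$, and that $\langle a_\rho,z(g)\rangle=0$ whenever $y_\rho(g)=0$. Then every function $\hat g_j$ of the signs of the $y_\rho$ satisfies*

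$$E(g_j-\hat g_j)^2\ge\frac1{E(\|z\|^2+\|\nabla z\|_F^2)}.$$

**Proof.** Put $S=\langle g,z\rangle-\operatorname{div}z$. If $\varphi$ is the Gaussian density, then $S\varphi=-\operatorname{div}(\varphi z)$. The field is tangent to the faces of each cell cut out by the hyperplanes $\{y_\rho=0\}$. By the divergence theorem, $S\varphi$ integrates to zero on each cell, so $E[\hat g_jS]=0$. Gaussian integration by parts gives $E[g_jS]=Ez_j=1$ and

$$ES^2=E\|z\|^2+E\operatorname{tr}\big((\nabla z)^2\big)\le E(\|z\|^2+\|\nabla z\|_F^2);$$

see [19, Section 1.3] for the identity. Now apply Cauchy–Schwarz to $E[(g_j-\hat g_j)S]=1$. □

### 4.2. Bounding the two terms

#### 4.2.1. Case 1: "Few labels"

The first term follows from a standard count of information.

**Proposition 4.4.** *If $|\mathscr S|=k$, then $\operatorname{lr}(m,\varepsilon)\ge1/4$ for $\varepsilon\le c\min\{1,n/(km)\}$.*

**Proof.** Let $d=n-1$ and $\tau=\min\{1,d/(600km)\}$. Put $v_j=\tau\xi_j/\sqrt d$ for $j\le d$, with independent uniform signs $\xi_j$.

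Fix a run and a delay $t$, and set $\beta^2=(\tau^2/d)\sum_{j<n}(s^tx)_j^2$. Then $\beta$ is independent of $x_{n-t}$, and $E\beta\le\tau$. Given the inputs, Hoeffding's inequality shows that the label differs from $\operatorname{sgn}x_{n-t}$ with probability

$$p\le\exp\big(-x_{n-t}^2/(2\beta^2)\big),$$

where $p=0$ if $\beta=0$. The binary entropy of $p$, in nats, is at most $2\sqrt p$. Integrating over $x_{n-t}$ bounds the conditional entropy of the label by $2\sqrt2\,E\beta\le3\tau$. The data therefore carry at most $3km\tau\le d/200$ nats about $\xi$.

Let $p_j=\Pr\{\operatorname{sgn}\hat v_j\ne\xi_j\}$. Independence of the $\xi_j$ and the inequalities of Fano and Pinsker give

$$\sum_j2(1/2-p_j)^2\le d/200.$$

So the expected fraction of wrong signs is at least $0.45$. With probability greater than $1/4$ this fraction is at least $1/4$, and then $\|\hat v-v\|\ge\tau/2$. Apply (4.1). □

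#### 4.2.2. Case 2: "All labels"

**Proposition 4.5.** *There is an absolute $n_0$ such that, for $n\ge n_0$ and with all outputs labelled, $\operatorname{lr}(m,\varepsilon)\ge1/4$ for $\varepsilon\le c\min\{1,(\ln n)/m\}$.*

The construction is guided by the following heuristic. A dyadic block of coefficients could be learned to accuracy $1/m$ if all other blocks were known. Adding these errors in squares would give only $\sqrt{\ln n}/m$. However, an error $\tau$ in the blocks of higher index acts as noise, and raises the squared error of the next block to $\tau/m$. Each block then adds about $1/m$ to $\tau$ itself. In the proof, a change in one group of coefficients is hidden by a change in the next group, which is hidden in turn.

**Proof.** *Step 1: The prior.* Let $\ell=\lfloor\frac13\log_2(n/2)\rfloor$. We may assume $m\ge\ell$, since an algorithm can ignore extra runs. Below, $o(1)$ tends to zero as $\ell\to\infty$, uniformly in $m\ge\ell$. Let $\kappa\in(0,1)$ be a small constant, fixed in Step 5; no constant $C$ depends on it. Put

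$$\tau=\frac{\kappa\ell}m,\qquad Q=\lceil2\sqrt\ell\,\rceil,\qquad\ell_q=\lceil2^{-q}\ell\rceil,\qquad\tau_q=2^{-q^2}\tau\qquad(0\le q\le Q).$$

Let $G$ be the least power of two with $G\ge\ell^5$. Define integer intervals $\Lambda_q$ by

$$N_{-1}=1,\qquad N_q=2^{\ell_q}GN_{q-1},\qquad\Lambda_q=(GN_{q-1},N_q].$$

Write $\Lambda=\bigcup_q\Lambda_q$ and $N=N_Q$. Since $\log_2N\le2\ell+O(\sqrt\ell\ln\ell)$, for large $\ell$ we have $N\le2^{3\ell}\le n/2$.

Each $\Lambda_q$ consists of $\ell_q$ dyadic blocks $(B,2B]$. For $j$ in such a block set $j^*=B$ and $\sigma_j^2=\tau_q^2/(\ell_qj^*)$. Thus

$$\sum_{j\in\Lambda_q}\sigma_j^2=\tau_q^2,\qquad\max_{j\in\Lambda_q}\sigma_j^2\le\frac{\tau_q^2}{GN_{q-1}}.\tag{4.2}$$

Let $g$ be standard Gaussian in $\mathbb R^\Lambda$. Put $v_j=\sigma_jg_j$ on $\Lambda$ and $v_j=0$ elsewhere.

*Step 2: Discarding labels.* Write $x_{i,j}$ for the $j$th input of run $i$, with $x_{i,j}=0$ for $j\le0$. Labels with delay $t\ge N$ do not depend on $g$. Call a pair $\rho=(i,t)$ with $t<N$ a *row*. Its label is the sign of

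$$y_\rho=\theta_\rho+\langle a_\rho,g\rangle,\qquad\theta_\rho=x_{i,n-t},\qquad a_\rho=(\sigma_jx_{i,j-t})_{j\in\Lambda}.$$

The vectors $a_\rho$ depend only on $U=(x_{i,j})_{j\le N}$. Because $N\le n/2$, the thresholds $\theta_\rho$ are independent standard Gaussians, independent of $(U,g)$.

The *level* of a row is the least $q\ge0$ with $t<N_q$. If $\rho$ has level $q$, then $a_\rho$ vanishes on $\Lambda_0,\dots,\Lambda_{q-1}$.

Let $p=\min\{1,\ell^3/m\}$ and choose $\eta\in(0,\infty]$ with $\Pr\{|\theta_\rho|\le\eta\}=p$. Then $\eta\ge\ell^3/m\ge\ell^2\tau$. For $q<Q$ let $J_q$ be the set of rows of level $q$ with $|\theta_\rho|\le\eta$, and let $J=\bigcup_{q<Q}J_q$.

We claim that, with probability $1-o(1)$, every row outside $J$ has label $\operatorname{sgn}\theta_\rho$. Put $Y=\langle a_\rho,g\rangle$. Since $\sum_j\sigma_j^2\le2\tau^2$,

$$Ee^{\pm Y/(2\tau)}\le\prod_j\big(1-\sigma_j^2/(4\tau^2)\big)^{-1/2}\le2.$$

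Hence $\Pr\{|Y|>\eta\}\le4e^{-\ell^2/2}$. A row of level below $Q$ can violate the claim only if $\eta<|\theta_\rho|\le|Y|$. This has probability at most

$$E\big[|Y|\,\mathbf 1_{\{|Y|>\eta\}}\big]\le3\tau e^{-\ell^2/4}.$$

For a row of level $Q$ the probability is at most $E|Y|\le\tau_Q\le2^{-4\ell}\tau$. There are $mN$ rows and $mN\tau\le\ell2^{3\ell}$, so the claim follows.

Let $\mathscr F$ be generated by the inputs, the algorithm's randomness and the labels in $J$. By the claim, we may take $\hat v$ to be $\mathscr F$-measurable, at a cost $o(1)$ in probability.

*Step 3: The design.* We need the following estimates for the rows that remain.

**Lemma 4.6.** *With probability $1-o(1)$, the pair $(U,J)$ satisfies the following for every $q<Q$.*

(i) *$\|a_\rho\|^2\le8\tau_q^2$ for all $\rho\in J_q$.*

(ii) *$\sum_{\rho\in J_q}\langle a_\rho,u\rangle^2\le Cpm\,\tau_q^2\ell_q^{-1}\|u\|^2$ for all $u$ supported on $\Lambda_q$.*

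(iii) *The matrix $A_q$ whose rows are the restrictions to $\Lambda_{q+1}$ of $a_\rho$, $\rho\in J_0\cup\dots\cup J_q$, satisfies $A_qA_q^{\mathsf T}\succeq\frac14\tau_{q+1}^2\,\mathrm{Id}$.*

The proof is in Appendix A. In the next step we condition on such a pair $(U,J)$.

*Step 4: A tangent field.* Fix $j\in\Lambda_0$ and a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Set $z^0=e_j$. Given $z^q$ with $q<Q$, define a vector $f^q$ indexed by $J_0\cup\dots\cup J_q$ by

$$f^q_\rho=\phi(y_\rho/\tau_{q+1})\,\langle a_\rho,z^q\rangle\quad(\rho\in J_q),\qquad f^q_\rho=0\quad(\rho\notin J_q).$$

Let

$$z^{q+1}=-A_q^{\mathsf T}(A_qA_q^{\mathsf T})^{-1}f^q,$$

regarded as a vector supported on $\Lambda_{q+1}$; it is zero if $A_q$ has no rows. Finally put $z=z^0+\dots+z^Q$.

For $\rho\in J_q$, the vector $a_\rho$ is orthogonal to $z^0,\dots,z^{q-1}$ because of their supports. It is orthogonal to $z^{q+2},\dots,z^Q$ by construction. Therefore

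$$\langle a_\rho,z\rangle=\big(1-\phi(y_\rho/\tau_{q+1})\big)\langle a_\rho,z^q\rangle,$$

which vanishes when $y_\rho=0$. So for fixed thresholds, $z$ as a function of $g$ satisfies the hypotheses of Lemma 4.3 for the rows in $J$.

We now bound $\alpha_q=E\|z^q\|^2$ and $\beta_q=E\|\nabla z^q\|_F^2$, averaging over $g$ and the thresholds. Under our conditioning, the thresholds in $J$ are independent and have densities at most $1/p$. Hence, given $g$ and all other thresholds, the mean of

$$\phi(y_\rho/\tau_{q+1})^2+\phi'(y_\rho/\tau_{q+1})^2$$

is at most $C\tau_{q+1}/p$. Neither $z^q$ nor $\nabla z^q$ depends on the thresholds in $J_q$. By (iii), the linear map $f^q\mapsto z^{q+1}$ has norm at most $2/\tau_{q+1}$. Together with (ii) this gives

$$\alpha_{q+1}\le C\mu_q\alpha_q,\qquad\mu_q=\frac{m\tau_q^2}{\ell_q\tau_{q+1}}\le\kappa\,2^{-q^2+3q+1}.$$

For $\rho\in J_q$ we also have

$$\nabla f^q_\rho=\phi(y_\rho/\tau_{q+1})\,\nabla\langle a_\rho,z^q\rangle+\tau_{q+1}^{-1}\phi'(y_\rho/\tau_{q+1})\,\langle a_\rho,z^q\rangle\,a_\rho.$$

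For the first term, apply (ii) to each partial derivative of $z^q$. For the second, use (i) and (ii). The result is

$$\beta_{q+1}\le C\mu_q\big(\beta_q+(\tau_q/\tau_{q+1})^2\alpha_q\big).$$

Now $(\tau_q/\tau_{q+1})^2=2^{4q+2}$, and $2^{-q^2+7q+3}$ is bounded in $q$. So there is an absolute $C_0\ge1$ with

$$\alpha_{q+1}+\beta_{q+1}\le C_0\kappa\,(\alpha_q+\beta_q).$$

The $z^q$ have disjoint supports, and $\alpha_0+\beta_0=1$. Thus, if $C_0\kappa<1$,

$$E(\|z\|^2+\|\nabla z\|_F^2)\le\frac1{1-C_0\kappa}.$$

Apply Lemma 4.3 for fixed thresholds, and average over them using Jensen's inequality. We obtain

$$E[\operatorname{Var}(g_j\mid\mathscr F)\mid U,J]\ge1-C_0\kappa\qquad(j\in\Lambda_0).\tag{4.3}$$

*Step 5: Conclusion.* Fix $\kappa=1/(100C_0)$ and remove the conditioning. Let $v^0$ and $\hat v^0$ be the restrictions of $v$ and $\hat v$ to $\Lambda_0$, and put $u=\overline{\hat v^0}$. By (4.3) and Lemma 4.6,

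$$E\|E[v^0\mid\mathscr F]\|^2\le(0.01+o(1))\tau^2.$$

Since $u$ is $\mathscr F$-measurable, $E\langle u,v^0\rangle\le(0.1+o(1))\tau$.

On the event $\mathscr E=\{\|\hat v-v\|\le\tau/10\}$ we have $\langle u,v^0\rangle\ge\|v^0\|-\tau/5$. Outside it, $\langle u,v^0\rangle\ge-\|v^0\|$. By (4.2), $\|v^0\|^2$ has mean $\tau^2$ and variance at most $2\tau^4/G$, so $E\big|\|v^0\|-\tau\big|=o(1)\tau$. It follows that

$$1.8\Pr(\mathscr E)-1\le0.1+o(1).$$

Hence $\Pr(\mathscr E)\le2/3$ for large $\ell$. Also $\Pr\{\|v\|>1\}\le2\kappa^2<0.01$. By (4.1) and Step 2, the original algorithm has error at most $\tau/200$ with probability at most $3/4$, once $\ell$ is large. □

**Proof (of Theorem 4.1).** Proposition 4.5 applies to every schedule, because labels can be ignored. For $n\ge n_0$ use the larger of the two bounds in Propositions 4.4 and 4.5. For $n<n_0$ we have $\ln n\le(\ln n_0)\,n/k$, so Proposition 4.4 suffices. □

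**Remark 4.7.** The gain does not extend to the exponent of the learning rate, which is the quantity studied in [12]. The targets $e_n\pm\gamma e_1$ give identical side labels. For $\varepsilon<1/3$, choose $\gamma$ so that their distance is $3\varepsilon$. They then produce the same data with probability $(1-3\varepsilon)^m$. Consequently $\operatorname{lr}(m,\varepsilon)\ge\frac12(1-3\varepsilon)^m$ for every schedule and every algorithm.

## 5. Restoring measure preservation

The delay inserts zeros because the system starts at rest. The cyclic shift $s(x_1,\dots,x_n)=(x_n,x_1,\dots,x_{n-1})$ preserves $P$, and describes a system of memory $n$ in steady state under a periodic input. It provides the same number of labels, but the logarithm disappears.

**Theorem 5.1.** *For the cyclic shift and any schedule with $k$ elements,*

$$c\min\{1,n/(km)\}\le R(m)\le C\min\{1,n/(km)\}.$$

**Proof.** The proof of Proposition 4.4 applies unchanged.

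For the upper bound, follow Lemma 3.3 with $\lambda_t=1$ and a single block, putting $Z=k^{-1}\sum_{t\in\mathscr S}F_t\,s^tx$. Each $s^t$ is orthogonal, so $\sqrt{\pi/2}\,EZ=w-a$ and $EF_t^2\le2r$. The matrix $(s^t)^{\mathsf T}s^{t'}$ has trace zero for $t\ne t'$. Lemma 3.2 then gives $E\|Z\|^2\le2r(n/k+8)$.

Add to $a$ the average of $\sqrt{\pi/2}\,Z$ over $M$ runs, and normalize. This gives the conclusion of Lemma 3.3 with $n/k$ in place of $D$. The proof of Theorem 3.1 completes the argument. □

We return to the delay. Some assumption on the inputs is needed for any gain, and stationarity alone is not enough.

**Proposition 5.2.** *For $n\ge4$ there is a stationary Gaussian input process for which $R(m)\ge c\min\{1,n/m\}$, even when all outputs are labelled.*

**Proof.** Take independent standard Gaussians $x_1,\dots,x_{n-1}$ and extend them periodically, so that $x_n=x_1$. Let $w=e_n-e_1+\gamma u$, where $\gamma>0$ and $u$ is a unit vector supported on $\{2,\dots,n-1\}$.

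The final label is $\operatorname{sgn}\langle u,x\rangle$. For $t\ge1$ the label is the sign of $x_{n-t}+\gamma\langle u,s^tx\rangle$. As $\gamma\to0$, all these side labels equal $\operatorname{sgn}x_{n-t}$ with probability tending to one.

A learner for $u$ in dimension $n-2$ can generate $x_1$ and these limiting labels itself. Thus any algorithm for the present problem gives a learner without side information whose worst-case expected error is no larger. Apply Proposition 4.4 with $k=1$. □

## 6. Open problems and conclusions

For white Gaussian inputs, labelling the intermediate outputs of a linear system reduces the sample complexity from order $n/\varepsilon$ to order $(\ln n)/\varepsilon$. Kuusela and Ocone suggested looking for an effect of side information on the complexity term of learning bounds. In their motivating example that term shrinks exponentially, while the exponent of the learning rate stays of order $m\varepsilon$.

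Three questions remain. First, we do not know whether $D(\mathscr S)$ gives the correct order for every schedule. For $k$ equally spaced outputs, $D$ has order $(n/k)\ln(ek)$, which can exceed the lower bound by a factor of order $\ln(ek)$.

Second, the bounds are sharp in expectation and at fixed confidence, but not as $\delta\to0$. For windows, Theorems 3.1 and 4.1 and Remark 4.7 place the sample complexity between the orders $(D+\ln(1/\delta))/\varepsilon$ and $D\ln(1/\delta)/\varepsilon$.

Third, Theorem 3.1 concerns one particular algorithm. It would be interesting to know whether every linear system consistent with all the labels attains the same rate.

## Appendix A. Proof of Lemma 4.6

We use three standard inequalities. If a $d\times d'$ matrix $\Gamma$ has independent centered Gaussian entries of variance at most one, then

$$\Pr\{\|\Gamma\|>\sqrt d+\sqrt{d'}+u\}\le e^{-u^2/2}.\tag{A.1}$$

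This follows from Gaussian concentration and the bound $E\|\Gamma\|\le\sqrt d+\sqrt{d'}$ [4]. By Jensen's inequality, lowering the variances does not increase the mean.

Next, let $W_i$ be independent positive semidefinite $d\times d$ matrices. If $\|W_i\|\le b$ and $\|\sum EW_i\|\le\mu$, then

$$\Pr\Big\{\Big\|\sum W_i\Big\|\ge3\mu\Big\}\le d\,e^{-\mu/b}.\tag{A.2}$$

If $\sum EW_i\succeq\mu\,\mathrm{Id}$ and $\|\sum EW_i^2\|\le\nu$, then

$$\Pr\Big\{\lambda_{\min}\Big(\sum W_i\Big)\le\mu/2\Big\}\le d\,e^{-\mu^2/(8\nu)}.\tag{A.3}$$

Both follow from Tropp's matrix Laplace transform bound [20, Theorem 3.6]. For (A.2) use $e^y\le1+(e-1)y$ on $[0,1]$. For (A.3) use $e^{-y}\le1-y+y^2/2$ on $[0,\infty)$.

*Step 1: Counting rows.* The number $d_q=|J_0\cup\dots\cup J_q|$ is binomial, with mean at most $\ell^3N_q$. By Chebyshev's inequality, with probability $1-o(1)$,

$$d_q\le2\ell^3N_q\le2\ell^32^{3\ell}\qquad\text{for all }q<Q.$$

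In Steps 2 and 3 we fix such a $J$. Recall that $J$ is independent of $U$.

*Step 2: Proof of (i).* For a row of level $q$, $\|a_\rho\|^2$ is a weighted sum of independent squared Gaussians. By (4.2), the weights are at most $\tau_q^2/G$ and sum to at most $2\tau_q^2$. Hence

$$E\exp\big(G\|a_\rho\|^2/(4\tau_q^2)\big)\le e^G,$$

and $\Pr\{\|a_\rho\|^2>8\tau_q^2\}\le e^{-G}$. A union bound over $J$ proves (i).

*Step 3: Proof of (iii).* Cut $\Lambda_{q+1}$ into consecutive intervals $I$ of length $N_q$, and let $X_I$ be the corresponding submatrices of $A_q$. All rows have $t<N_q$, so alternate intervals use disjoint inputs and give independent matrices. Put $\mu_I=\sum_{j\in I}\sigma_j^2$. Keep an alternating family for which $\mu=\sum_I\mu_I\ge\tau_{q+1}^2/2$.

Write $X_I=\sum_\gamma x_\gamma M_\gamma$, where $\gamma$ indexes the inputs. Each input appears at most once in any row or column. With $\sigma^2=\tau_{q+1}^2/(GN_q)$, this gives

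$$\sum_\gamma M_\gamma M_\gamma^{\mathsf T}=\mu_I\,\mathrm{Id},\qquad\sum_\gamma M_\gamma^{\mathsf T}M_\gamma\preceq d_q\sigma^2\,\mathrm{Id},\qquad\mu_I\le N_q\sigma^2.$$

Let $W_I=X_IX_I^{\mathsf T}$, so that $EW_I=\mu_I\,\mathrm{Id}$. For a unit vector $u$, Wick's formula and Cauchy–Schwarz give

$$\begin{aligned}E\langle u,W_I^2u\rangle&=\mu_I^2+\sum_{\gamma,\gamma'}\|M_{\gamma'}M_\gamma^{\mathsf T}u\|^2+\sum_{\gamma,\gamma'}\langle M_{\gamma'}M_\gamma^{\mathsf T}u,\,M_\gamma M_{\gamma'}^{\mathsf T}u\rangle\\&\le\mu_I(\mu_I+2d_q\sigma^2)\le5\mu_I\tau_{q+1}^2/\ell^2.\end{aligned}$$

Since $A_qA_q^{\mathsf T}\succeq\sum_IW_I$, (A.3) shows that (iii) fails with probability at most $d_qe^{-\ell^2/80}$. The sum of these bounds over $q$ is $o(1)$.

*Step 4: Toeplitz pieces.* Let $b\le B\le N$ be powers of two. Consider the submatrix $X$ of $(x_{i,j-t})$ formed by all $m$ runs, $b$ consecutive delays and $B$ consecutive columns. We claim that

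$$\|X\|^2\le C(mb+B)\quad\text{with probability at least }1-8e^{-2\ell}.\tag{A.4}$$

Cut the columns into intervals of length $b$, and treat the two alternating families separately. Each family gives an array of independent $b\times b$ Toeplitz matrices, with $m$ block rows and at most $B/b$ block columns. Embed each block in a circulant of order $2b$, setting the unused entry to zero.

The discrete Fourier transform diagonalizes these circulants simultaneously. The array becomes a direct sum of $2b$ matrices with $m$ rows and at most $B/b$ columns. In each of them the entries are independent, and their real and imaginary parts are centered Gaussians of variance at most $2b$.

Apply (A.1) with $u=3\sqrt\ell$ to the real and imaginary parts separately. Since $m\ge\ell$, this gives (A.4), with failure probability at most $8be^{-9\ell/2}\le8e^{-2\ell}$.

*Step 5: All scales together.* Let $H$ have entries $x_{i,j-t}/\sqrt{j^*}$, for all rows $(i,t)$ and all $j\in\Lambda$. We show that

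$$\|H\|^2\le Cm\quad\text{with probability }1-o(1).\tag{A.5}$$

In a column block $(B,2B]$, only delays $t<2B$ contribute. With $h=\lfloor\log_2\ell\rfloor$, split these delays into the intervals

$$[2^{-r}B,\,2^{1-r}B)\quad(0\le r\le h),\qquad[0,\,2^{-h}B).$$

Doing this in every block gives a decomposition $H=H_0+\dots+H_h+H'$. There are $O(\ell\ln\ell)$ pieces, so (A.4) holds for all of them with probability $1-o(1)$.

A piece of $H_r$ then has squared norm at most $C(m2^{-r}+1)$, which is at most $Cm2^{-r}$ because $2^r\le\ell\le m$. Different pieces of $H_r$ have disjoint rows and disjoint columns, so $\|H_r\|^2\le Cm2^{-r}$. The matrix $H'$ has at most $3\ell$ pieces, with disjoint columns, so $\|H'\|^2\le3\ell\cdot Cm2^{-h}\le Cm$. Adding the norms proves (A.5).

*Step 6: Proof of (ii).* Fix $U$ satisfying (A.5). For rows of level $q$, let $a'_\rho$ be the restriction of $a_\rho$ to $\Lambda_q$. Then, for an absolute $C_1\ge1$,

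$$\Big\|\sum_{\rho\text{ of level }q}a'_\rho a_\rho'^{\mathsf T}\Big\|\le C_1m\tau_q^2/\ell_q.$$

If $p=1$, this is (ii). Otherwise $pm=\ell^3$, and we apply (A.2) to the independent matrices

$$W_\rho=\mathbf 1_{\{\rho\in J\}}\,\mathbf 1_{\{\|a_\rho\|^2\le8\tau_q^2\}}\,a'_\rho a_\rho'^{\mathsf T},$$

with $b=8\tau_q^2$ and $\mu=C_1pm\tau_q^2/\ell_q\ge\ell^2\tau_q^2$. Their sum has norm at most $3\mu$, except with probability at most $Ne^{-\ell^2/8}$. These probabilities sum over $q$ to $o(1)$. When (i) holds, the second indicator equals one on $J_q$, and (ii) follows. □
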